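# The Asymptotic Minimax Cost of Hierarchical Variable Selection in Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

## Summary

A population stratified by $C$ chronic conditions has $2^C$ subpopulations. Huling et al. (2018) borrow strength among them by assuming that a covariate which matters under one set of conditions matters under every larger set. We determine what this assumption is worth as $C$ grows. The answer is governed by $W=\binom{C}{\lfloor C/2\rfloor}$, the largest number of mutually incomparable subpopulations.

Consider Gaussian linear models with known variance $\sigma^2$ and covariates that are orthogonal within subpopulations. If at most $r\ge1$ of $p$ covariates are active and $\log p=o(C^{1/3})$, the minimax excess of total prediction risk over the oracle is $(\kappa+o(1))\sigma^2rW$, for a universal constant $\kappa\le0.36$. For a covariate whose nonzero standardized effects exceed a fixed level, the minimax number of misclassified subpopulations is asymptotically $W$ times the minimax error in a single subpopulation. This remains true when only a random fraction $2^{-o(C)}$ of the subpopulations has any data. Both limits are attained in $O(C2^C)$ operations per covariate.

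We also treat subpopulations with fewer patients than covariates. For Gaussian covariates with known, well-conditioned covariance, and under mild growth conditions, a screening rule gives asymptotically oracle risk in almost every subpopulation that has proportionally more patients than active covariates.

**Keywords:** Antichain; Heterogeneity; Hierarchical selection; Minimax regret; Oracle property

## 1. Introduction

Health systems must predict outcomes for patients with many combinations of chronic conditions. With $C$ conditions there are $K=2^C$ subpopulations, and the effect of a covariate may change in size and sign among them. A separate analysis of each subpopulation allows for this, but it solves the variable selection problem $K$ times.

Huling et al. (2018) proposed to share the importance of covariates while leaving their effects free. A covariate that is active for patients with diabetes, say, is taken to be active for patients with diabetes and any further conditions. They enforce this through an overlapping group lasso and prove an oracle property for fixed $C$ and fixed dimension $p$. In their simulations the benefit grows with $C$. It also persists when subpopulations have fewer patients than covariates. Their theory addresses neither finding.

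A pointwise oracle property cannot measure this benefit, because separate adaptive lassos have the same property without any hierarchy (Zou, 2006). The property also hides the worst case. An estimator that consistently removes zero effects removes effects of a few standard errors as well, so its maximal scaled risk diverges (Leeb and Pötscher, 2008). We therefore ask how close one can come to the oracle *uniformly* over the effects.

Some cost is unavoidable. The $W$ subpopulations with exactly $\lfloor C/2\rfloor$ conditions form an antichain: none contains another, so the hierarchy permits any selection pattern among them. Our main results say that, to first order, this antichain is the entire cost.

- **Prediction.** For Gaussian linear models with orthogonal designs and $\log p=o(C^{1/3})$, we find the minimax regret with its exact constant. For well-conditioned designs we obtain the same order (Theorem 1).
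- **Selection.** For effects bounded away from zero, we find the exact minimax selection error. It is asymptotically $W/2$ throughout the range in which the observed fraction of subpopulations tends to zero but is $2^{-o(C)}$. It is strictly larger when that fraction is exponentially small (Theorem 2).
- **Small subpopulations.** For Gaussian covariates with known covariance, we prove a screening guarantee that covers logistic regression, permits $p$ far above the subpopulation sizes, and needs no minimum effect size. In the linear model it yields oracle risk in typical subpopulations (Theorem 3 and Corollary 1).

The closest earlier bound comes from combining two known results. Kleitman (1969) showed that one covariate has $2^{(1+o(1))W}$ hierarchical patterns. Exponential weighting (Leung and Barron, 2006) then gives regret at most $(4\log2+o(1))W$ per covariate, for any design. That procedure averages over doubly exponentially many models and misses the minimax constant. Theorems 1 and 2 are statistical counterparts of Kleitman's theorem.

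Selection is also related to learning monotone functions, where orders of magnitude are known (Bshouty and Tamon, 1996; Black, 2024; see Biau, 2026, for regression). We know of no exact constant in the range treated here. Jiang et al. (2026) develop related methodology for nested diagnosis groups.

Several ingredients are borrowed. We count along random chains, following Lubell (1966). Our sorting rule was suggested by Kahn's (2002) proof of Kleitman's theorem. Pooling the energy of related coefficients is familiar from wavelet estimation (Cai and Silverman, 2001) and multi-task regression (Lounici et al., 2011). We use Jin's (2008) trigonometric device to estimate the indicator of a nonzero mean, and we calibrate tests through a known covariate distribution as in Candès et al. (2018).

## 2. Methodology

We identify a subpopulation with its set of conditions $A\subseteq\{1,\dots,C\}$. Its *lower* and *upper neighbors* are obtained by removing or adding one condition. Layer $k$ consists of the $w_k=\binom Ck$ sets of size $k$. Thus $W=\max_kw_k$, and
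$$K/(2\sqrt C)\le W\le K/\sqrt C .$$
We call $A$ *central* if $0.4C\le|A|\le0.6C$. A family of subpopulations is an *up-set* if it is closed under adding conditions.

Let $\beta_{A,j}$ be the coefficient of covariate $j$ in subpopulation $A$. Let $U_j$ be the smallest up-set containing $\{A:\beta_{A,j}\ne0\}$, and put $S_A=\{j:A\in U_j\}$. When the hierarchy holds, $S_A$ is the true support. Otherwise it is the hull of Huling et al. (2018), except that we do not exempt the subpopulation with no conditions. The oracle knows the sets $S_A$. Throughout, $L=\log(pC)$.

**Sorting the subpopulations.** Fix a covariate. Suppose that each subpopulation $B$ has a score $Q(B)$, which measures the covariate's activity among the lower neighbors of $B$. Suppose also that each $A$ has leave-one-out scores $Q^A$ that do not use its data and satisfy
$$|Q^A(B)-Q(B)|\le1/C\quad\text{for all }B.\tag{1}$$
Given a tolerance $\gamma$, draw $u$ uniformly from $[4\gamma,5\gamma]$. For each central $A$, draw an upper neighbor $B$ uniformly at random. Then $A$ is

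- *dropped* if $Q^A(B)\le u$;
- *kept* if $Q^A(B)>u$ and $Q^A(A)\ge2\gamma$;
- *undecided* otherwise.

Noncentral subpopulations are kept. In words, $A$ is dropped if its siblings are quiet, and is undecided if they are active while the layer beneath is quiet. The label of $A$ is independent of its own data.

**Prediction.** Let $z_A$ be the full least squares coefficient divided by its standard error. We sort with
$$Q(B)=\frac1C\sum_{i\in B}g(z_{B\setminus\{i\}}),\qquad g(z)=1-\sqrt2\,e^{-z^2/2},\qquad\gamma=\sqrt{2L/C}.\tag{2}$$
The score $Q^A$ omits the term $g(z_A)$. Since $|g|\le1$, condition (1) holds.

The one-dimensional problem behind our constant is
$$\kappa=\inf_\delta\sup_{\theta\in\mathbb R}\Big[E\{\delta(z)-\theta\}^2-1\{\theta\ne0\}\Big],\qquad z\sim N(\theta,1).\tag{3}$$
This is a version of Bickel's (1983) problem of doing well at a point. Fix a rule $\delta^*$ within $1/C$ of the infimum.

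For orthogonal designs, we estimate the standardized coefficient by $z_A$ if $A$ is kept and by $\delta^*(z_A)$ if it is undecided. If $A$ is dropped, we soft-threshold $z_A$ at $\sqrt{2L}$. For general designs, we estimate the dropped coefficients in the same way, hold them fixed, and fit all other coefficients by least squares.

**Selection.** Suppose that each $z_A$ is observed with probability $\rho$. With $T=C^{1/3}$, put
$$F_A=\frac{1\{A\text{ observed}\}}{\rho}\left\{1-\frac1T\int_0^Te^{t^2/2}\cos(tz_A)\,dt\right\}.$$
Then $|F_A|\le H$, where $H=(1+e^{T^2/2})/\rho$.

Let $M$ be the operator that averages a function over all $C$ neighbors. Its eigenvectors are the Walsh characters, and it has eigenvalue $1-2k/C$ with multiplicity $w_k$. Define $M_\eta$ by replacing with zero every eigenvalue smaller than $\eta$ in absolute value, where $\eta^2=2C^{-1}\log(2CH^2)$. We sort with
$$Q(B)=\Big\{(M_\eta F)(B)-\frac{C-|B|}{C}\Big\}_+,\qquad\gamma=(\eta+C^{-1/12})^{1/2}.\tag{4}$$
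The score $Q^A$ is computed with $F_A$ set to zero. Kept subpopulations are declared active and dropped ones inactive. Each undecided subpopulation is classified from its own data by a minimax test.

**Screening.** When least squares is unavailable, let $V\in\{-1,1\}$ be a dichotomized outcome. Let $\tilde x_j$ be the standardized population residual of covariate $j$ on the other covariates. Summing over the $n_A$ patients in $A$, define
$$\tilde z_{A,j}=n_A^{-1/2}\sum_i\tilde x_{ij}V_i .$$
Fix an integer $1\le d\le\sqrt C$ and set
$$m=\binom{\lceil0.4C\rceil}{d},\qquad\gamma_d=2\sqrt{L/m}+2L/m .$$
For central $A$, draw a uniformly random superset $B$ with $d$ more conditions. Let $G_j(B)$ be the average of $\tilde z_{A',j}^2-1$ over the sets $A'\subset B$ with $|A'|=|A|$. The selected set is $\hat S_A=\{j:G_j(B)>\gamma_d\}$. For noncentral $A$, any rule may be used.

## 3. Computation and Asymptotic Properties

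Given the $z$-statistics, prediction with orthogonal designs takes $O(CK)$ operations per covariate, counting each evaluation of a scalar rule as one operation. General designs add one least squares fit per subpopulation. Selection also takes $O(CK)$ operations, by the fast Walsh–Hadamard transform. Screening takes $O(dCK)$ operations per covariate, because $G_j$ is obtained by averaging over lower neighbors $d$ times.

All proofs are in the Supplementary Material. We take $C\ge8$ and write $c$ and $c_0$ for positive absolute constants. The value of $c$ may change between appearances.

### 3.1. Assumptions

Data from different subpopulations are independent. Theorems 1–3 each use one of the following conditions.

**(C.1)** We observe $Y_A=X_A\beta_A+\varepsilon_A$, where $\varepsilon_A\sim N(0,\sigma^2I)$ and $\sigma$ is known. Each fixed matrix $X_A$ has full column rank $p$, and the sample sizes are otherwise arbitrary. The correlation matrix of each least squares estimator has smallest eigenvalue at least $1/\Lambda$. For orthogonal columns we take $\Lambda=1$.

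**(C.2)** There is one covariate. Each $z_A\sim N(\theta_A,1)$ is observed independently with known probability $\rho$. For some up-set $U$ and a fixed known $b>0$, we have $|\theta_A|\ge b$ on $U$ and $\theta_A=0$ elsewhere.

**(C.3)** Subpopulation $A$ has $n_A\ge2$ independent, identically distributed patients with $x\sim N(0,\Sigma_A)$, where $\Sigma_A$ is known and nonsingular. We have $E(V\mid x)=h_A(x^\top\beta_A)$, where $h_A$ has a bounded continuous derivative. For some $a>0$ and all $A$ and $j$,
$$\operatorname{var}(x_j\mid x_{-j})\,\{Eh_A'(x^\top\beta_A)\}^2\ge a .$$

Logistic regression with such covariates satisfies (C.3) with $V=2Y-1$. The number $a$ is bounded away from zero if the intercepts, the variances of the linear predictors, and the eigenvalues of $\Sigma_A^{-1}$ are bounded.

### 3.2. Asymptotic Results

Under (C.1), oracle least squares has total prediction risk $\sigma^2\sum_A|S_A|$. Define
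$$\operatorname{Reg}(\tilde\beta,\beta)=\sigma^{-2}\sum_AE\|X_A(\tilde\beta_A-\beta_A)\|^2-\sum_A|S_A| .$$
Let $\operatorname{Reg}_r(\tilde\beta)$ be its supremum over all $\beta$ in which at most $r$ covariates have a nonzero coefficient anywhere.

**Theorem 1.** *Assume (C.1) and $\Lambda L^{3/2}\le c_0\sqrt C$. Let $\hat\beta$ be the estimator of Section 2, and let $1\le r\le p$.*

*(a) If every $X_A$ has orthogonal columns, then*
$$\kappa\,rW\le\inf_{\tilde\beta}\operatorname{Reg}_r(\tilde\beta)\le\operatorname{Reg}_r(\hat\beta)\le\Big(\kappa+\frac{cL^{3/2}}{\sqrt C}\Big)rW,$$
*where $0<\kappa\le0.36$.*

*(b) For general designs,*
$$\operatorname{Reg}_r(\hat\beta)\le\Big(1+\frac{c\Lambda L^{3/2}}{\sqrt C}\Big)rW .$$
*If $r=o(\sqrt C)$, every estimator has $\operatorname{Reg}_r\ge(\kappa-o(1))rW$.*

*Both lower bounds hold even when $\beta$ is required to obey the hierarchy.*

The estimator does not use $r$. The upper bounds allow a misspecified hierarchy, in which case the comparison is with the oracle that knows the hull.

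For orthogonal designs with unrestricted supports, the minimax regret against the support oracle is $\kappa pK$. When $r=p$, the hierarchy therefore reduces the cost of selection by the factor $W/K\sim\sqrt{2/(\pi C)}$.

Suppose further that the active covariates are active, on average, in a fraction of subpopulations much larger than $C^{-1/2}$. Then the risk is at most $1+o(1)$ times the oracle risk, uniformly over the sizes and signs of the effects.

We turn to selection. Let $\psi(b,\rho)$ be the minimax error probability for testing $\theta=0$ against $|\theta|\ge b$ in one subpopulation that is observed with probability $\rho$. Randomized tests are allowed, so $(1-\rho)/2\le\psi(b,\rho)\le1/2$.

**Theorem 2.** *Assume (C.2) and let $C\to\infty$. If $\log(1/\rho)=o(C)$, then*
$$\inf_{\hat U}\sup_{U,\theta}E|\hat U\,\triangle\,U|=\{\psi(b,\rho)+o(1)\}W,$$
*and the procedure of Section 2 attains this value. In particular, it equals $(1/2+o(1))W$ if also $\rho\to0$.*

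*If instead $\rho\le2^{-\alpha C}$ for a fixed $\alpha\in(0,1)$, the minimax error is at least $(1-o(1))W/(2\sqrt{1-\alpha/2})$.*

Thus data from a fraction $2^{-C/\log C}$ of the subpopulations give the same first-order minimax error as data from a fraction $1/\log C$.

The next result places no lower bound on nonzero effects and allows $p$ to exceed every $n_A$.

**Theorem 3.** *Assume (C.3), and choose $A$ uniformly at random, independently of the data. For every $s\ge1$ and $\epsilon\in(0,1]$, the following implication holds with probability at least $1-c\epsilon^{-1}(d/\sqrt C+\gamma_d/a)$: if $|S_A|\le s$, then*
$$|\hat S_A\setminus S_A|\le\epsilon s\qquad\text{and}\qquad\sum_{j\notin\hat S_A}\beta_{A,j}^2\le\frac{\epsilon s}{n_A}.$$

**Corollary 1.** *Suppose each subpopulation has $n$ patients from the model $Y=x^\top\beta_A+\varepsilon$, with independent $\varepsilon\sim N(0,1)$ and $x\sim N(0,\Sigma_A)$. Suppose the $\Sigma_A$ are known, with eigenvalues in a fixed compact subset of $(0,\infty)$, and that $\beta_A^\top\Sigma_A\beta_A\le R$. Let $C,n\to\infty$ with*
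$$\log L+\log(1+R)=o(\sqrt C).$$
*With suitable tuning, screen on $o(n)$ patients per subpopulation and fit least squares on $\hat S_A$ using the rest.*

*For each fixed $\delta>0$, the following holds with probability $1-o(1)$ over a uniformly chosen $A$ and the screening step. If $|S_A|\le(1-\delta)n$, the expected excess prediction error for a new patient is at most*
$$\frac{|S_A|}{n-|S_A|-1}+o(1).$$
*Both $o(1)$ terms are uniform in $\beta$.*

The leading term is the exact risk of oracle least squares. Neither it nor the required sample size contains a factor $\log p$. In contrast, a subpopulation with $s$ active covariates, analyzed alone, pays at least a factor of order $\log(p/s)$ in the worst case (Verzelen, 2012).

### 3.3. Other Hierarchies and Weights

In practice some subpopulations are empty, and some matter more than others. Antichains still determine the cost, up to a constant factor. This follows quickly from Dilworth's theorem and a result of Bellec and Yang (2020).

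**Theorem 4.** *Let $z_A\sim N(\theta_A,1)$ be independent and indexed by any finite partially ordered set, with weights $v_A>0$. Let $W_v$ be the largest total weight of an antichain. Some estimator satisfies, for every $\theta$,*
$$\sum_Av_AE(\hat\theta_A-\theta_A)^2\le\min_{U\text{ up-set}}\Big\{\sum_{A\in U}v_A+\sum_{A\notin U}v_A\theta_A^2\Big\}+cW_v .$$
*No estimator satisfies this with a constant smaller than $\kappa$ in place of $c$.*

## 4. Discussion

Along any sequence of accumulating conditions, a covariate switches on at most once. Pooling across siblings locates that switch so well that only about one subpopulation per sequence must pay for deciding on its own. This gives a mechanism for the growing advantage with $C$ that Huling et al. (2018) observed.

The results have limits. The error terms in Theorems 1–3 are not informative for the three conditions of the motivating study, although Theorem 4 applies at any size. We report no simulations or data analysis. The guarantees concern total risk or typical subpopulations, and they promise no gain for the subpopulation with every condition.

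For logistic regression we prove a screening guarantee but not an exact risk formula. For correlated designs we bound the regret constant but do not determine it. Removing the known Gaussian covariate distribution from Theorem 3 is the extension of most practical interest.

## Supplementary Material

We use two standard facts.

*Soft thresholding* (Johnstone, 2019, Chapters 2 and 8). At threshold $\lambda$, the risk satisfies
$$r_\lambda(\theta)\le\min\{r_\lambda(0)+\theta^2,\,1+\lambda^2\},$$
$$r_\lambda(0)=2\{(1+\lambda^2)\Phi(-\lambda)-\lambda\Phi'(\lambda)\}\le e^{-\lambda^2/2}.$$

*The minimax theorem* (Le Cam, 1986, Chapter 2). Consider a dominated experiment with a compact action space and a loss that is bounded below and lower semicontinuous in the action. Its minimax risk is the supremum of its Bayes risks over finitely supported priors. This applies to the test defining $\psi$, and to (3) with action space $[-\infty,\infty]$.

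### A. The sorting lemma

Let $U$ be an up-set, and let $q$ be a function with values in $[0,1]$ that vanishes outside $U$. Define
$$\bar q(B)=\frac1C\sum_{i\in B}q(B\setminus\{i\}),\qquad W_U=W\,1\{U\ne\emptyset\},$$
$$N_{\rm bad}=Ke^{-C/50}+\sum_BP\{|Q(B)-\bar q(B)|\ge\gamma\}.$$
Let $N_{\rm drop}$ be the expected number of dropped members of $U$.

**Lemma 1.** *If (1) holds and $\gamma\ge C^{-1/2}$, then*

1. $E\#\{A\notin U:A\text{ kept}\}\le2N_{\rm bad}$;
2. $E\#\{A\notin U:A\text{ not dropped}\}\le W_U+2N_{\rm bad}$;
3. $E\#\{A:A\text{ undecided}\}\le W_U+2N_{\rm drop}+2N_{\rm bad}$;
4. $E\sum_{A\text{ dropped}}q(A)\le90\gamma(W_U+N_{\rm drop})+2N_{\rm bad}$.

*Proof.* By Hoeffding's inequality, each noncentral tail has at most $Ke^{-C/50}$ members. For central $k$ we have $w_k\le2w_{k-1}$ and $w_k\le2w_{k+1}$.

Let $\emptyset=A_0\subset\dots\subset A_C$ be a uniformly random maximal chain, independent of the data and $u$. Label step $k$ by applying the sorting rule to $(A,B)=(A_k,A_{k+1})$. An expected sum over a central layer $k$ is then $w_k$ times the corresponding expectation at step $k$.

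Let $\tau$ be the first index with $A_\tau\in U$, with $\tau=\infty$ if $U$ is empty. Then
$$\sum_kw_kP(\tau=k+1)\le W_U.\tag{5}$$
Call $B$ *bad* if $|Q(B)-\bar q(B)|\ge\gamma$. If $B\notin U$, then $\bar q(B)=0$. Hence $Q(B)\ge\gamma$ implies that $B$ is bad or belongs to $U$. We also use $1/C\le\gamma$.

*Part 1.* A kept central $A_k$ has $Q(A_k)\ge\gamma$. If it lies outside $U$, it is bad. Adding the noncentral subpopulations gives the bound.

*Part 2.* If a central $A_k$ is not dropped, then $Q(A_{k+1})>3\gamma$. If also $A_k\notin U$, then $A_{k+1}$ is bad or $\tau=k+1$. Apply (5) and add the noncentral subpopulations.

*Part 3.* If step $k$ is undecided, then
$$Q(A_k)<3\gamma<Q(A_{k+1}).$$
Two consecutive steps therefore cannot both be undecided. If $k-1$ is central, step $k-1$ is dropped, because $Q^{A_{k-1}}(A_k)<4\gamma\le u$.

The lowest central layer, together with steps at which $A_{k+1}$ is bad, contributes at most $2N_{\rm bad}$. Every other undecided step has $\tau\le k+1$. At most one of these has $k\in\{\tau-1,\tau\}$, which contributes at most $W_U$. For the rest, $A_{k-1}$ is a dropped member of $U$. They contribute at most $2N_{\rm drop}$.

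*Part 4.* Put $B=A_{k+1}$ and $D=\{Q(B)\le u+1/C\}$. The event $D$ contains the event that step $k$ is dropped. On $D$, either $B$ is bad or $\bar q(B)\le7\gamma$.

Given $B$, $u$ and the data, $A_k$ is uniform among the lower neighbors of $B$. The conditional mean of $q(A_k)$ is thus $C\bar q(B)/|B|\le2.5\,\bar q(B)$, which vanishes unless $B\in U$. Consequently,
$$E[q(A_k)1\{\text{dropped}\}]\le18\gamma\,P(B\in U,\,D)+P(B\text{ bad}).$$
If $D$ occurs and the step is not dropped, then $|u-Q(B)|\le1/C$. This has probability at most $2/(\gamma C)$. Therefore
$$P(B\in U,\,D)\le P(\tau=k+1)+P(A_k\in U,\text{ dropped})+\frac{2}{\gamma C}1\{U\ne\emptyset\}.$$
Multiply by $w_k$ and sum. The claim follows from (5) and $36K/C\le72\gamma W$. ∎

### B. Proof of Theorem 1

*The constant.* Soft thresholding at $0.6$ has risk below $0.35$ at zero and at most $1.36$ elsewhere. Hence $\kappa\le0.36$. Among priors with mass at most $\epsilon$ away from zero, the largest Bayes risk is asymptotic to $2\epsilon\log(1/\epsilon)$ (Donoho et al., 1992). This exceeds $\epsilon$ for small $\epsilon$, so $\kappa>0$.

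*Preliminaries.* Fix a covariate $j$. Write $U=U_j$ and $z_A\sim N(\theta_A,1)$. We apply Lemma 1 with
$$q(A)=Eg(z_A)=1-e^{-\theta_A^2/4}.$$
The range of $g$ has length $\sqrt2$, so Hoeffding's inequality gives
$$P\{|Q(B)-\bar q(B)|\ge\gamma\}\le2e^{-\gamma^2C}=2e^{-2L}.$$
For small $c_0$ we have $L\le C/100$. Thus $N_{\rm bad}\le3Ke^{-2L}$ and $LN_{\rm bad}\le3Ke^{-L}$.

Since $L\ge2$, considering $\theta_A^2\le4$ and $\theta_A^2>4$ separately shows that $\min(\theta_A^2,1+2L)\le5Lq(A)$. The risk of soft thresholding at $\sqrt{2L}$ is therefore at most $e^{-L}+5Lq(A)$.

Let $\mathcal E_j$ be the expected total squared error of the standardized coefficient over dropped subpopulations. The label of $A$ is independent of its data, so part 4 of the lemma gives
$$\mathcal E_j\le450L\gamma(W_U+N_{\rm drop})+cKe^{-L}.\tag{6}$$

*Upper bound in (a).* The regret is a sum over covariates and subpopulations. A kept subpopulation contributes $1\{A\notin U\}$. An undecided one contributes at most $\kappa+1/C$. The dropped ones together contribute $\mathcal E_j-N_{\rm drop}$.

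By parts 1 and 3 of the lemma and (6), covariate $j$ contributes at most
$$(\kappa+C^{-1}+450L\gamma)W_U+(2\kappa+2C^{-1}+450L\gamma-1)N_{\rm drop}+cKe^{-L}.$$
The coefficient of $N_{\rm drop}$ is negative for small $c_0$, because $2\kappa+2/C\le0.97$. This is why no minimum effect size is needed: the variance saved by dropping weak effects pays for the extra undecided subpopulations they create.

Now sum over $j$. At most $r$ covariates have $W_U\ne0$, and $pKe^{-L}=K/C\le2W/\sqrt C$. The bound follows.

*Upper bound in (b).* Fix $A$ and condition on the labels. Let $I$ be the set of covariates that are not dropped, and let $P_I$ project onto their columns. The error in the fitted mean is
$$P_I\varepsilon_A+(\mathrm{Id}-P_I)X_{A,I^c}(\hat\beta_{A,I^c}-\beta_{A,I^c}).$$
The two terms are orthogonal, and the first has expected squared norm $\sigma^2|I|$.

Let $D_A$ be the diagonal matrix of standard errors. The matrix $\sigma^{-2}D_AX_A^\top X_AD_A$ is the inverse of the correlation matrix in (C.1), so its norm is at most $\Lambda$. The squared norm of the second term is therefore at most $\sigma^2\Lambda$ times the sum of squared standardized errors over $I^c$.

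By part 2 of the lemma, covariate $j$ contributes at most
$$W_U+2N_{\rm bad}-N_{\rm drop}+\Lambda\mathcal E_j$$
to this bound on the regret. Insert (6). For small $c_0$ we have $450\Lambda L\gamma\le1$, and summing over $j$ proves the claim.

*Lower bounds.* Given $\epsilon>0$, the minimax theorem provides a prior $\pi$ whose Bayes squared error exceeds $\pi(\theta\ne0)+\kappa-\epsilon$.

For (a), give $r$ covariates independent standardized coefficients. Take them to be zero below layer $\lfloor C/2\rfloor$, distributed as $\pi$ in that layer, and $N(0,t)$ above it. The hierarchy holds almost surely. The Bayes regret is at least
$$rW(\kappa-\epsilon)-rK/(1+t).$$
Let $t\to\infty$ and $\epsilon\to0$.

For (b), put $k_j=\lfloor C/2\rfloor+j$ for $j\le r$. In each subpopulation $A$, independently draw a mean vector from $N(0,t\sigma^2P_J)$, where $J=\{j\le r:k_j<|A|\}$. If $|A|=k_j$, add $\sigma\theta$ times the unit vector along the residual of column $j$ on the columns in $J$, with an independent $\theta\sim\pi$.

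The coefficients in $J$ are almost surely nonzero, and coefficient $j$ is nonzero exactly when $\theta\ne0$. Thus the hierarchy holds. The components of the mean are orthogonal and independent, so letting $t\to\infty$ gives regret at least $(\kappa-\epsilon)\sum_{j\le r}w_{k_j}$. This sum is $(1-o(1))rW$ when $r=o(\sqrt C)$. ∎

### C. Proof of Theorem 2

*Upper bound.* Since $\log H=\log(1/\rho)+O(C^{2/3})=o(C)$, both $\eta$ and $\gamma$ tend to zero. By Hoeffding's inequality,
$$\operatorname{rank}M_\eta\le2Ke^{-\eta^2C/2}=K/(CH^2).$$
Normalized Walsh characters have entries $\pm K^{-1/2}$. Every entry of $M_\eta$ is therefore at most $1/(CH^2)$ in absolute value, which verifies (1).

We apply Lemma 1 with $q=1_U$. If $B\in U$, all its upper neighbors belong to $U$. If $B\notin U$, none of its lower neighbors does. In both cases,
$$\bar q(B)=\Big\{(Mq)(B)-\frac{C-|B|}{C}\Big\}_+ .$$
Comparing with (4) gives $\|Q-\bar q\|\le\|M_\eta F-Mq\|$, where norms are Euclidean over the $K$ subpopulations. We split this error into three parts.

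First, consider the discarded eigenvalues. With $\tau$ as in Lemma 1, the number of neighboring pairs separated by $U$ is
$$\sum_kw_k(C-k)P(\tau=k+1)\le CW.$$
Hence $\langle q,(\mathrm{Id}-M)q\rangle\le W$. For large $C$, the positive semidefinite operator $\mathrm{Id}-M$ is at least $1/2$ on the discarded eigenspaces. The component of $q$ in those spaces has squared norm at most $2W$. It follows that
$$\|(M-M_\eta)q\|^2\le2\eta^2W.$$

Second, $E\cos(tz_A)=e^{-t^2/2}\cos(t\theta_A)$. Thus $EF_A=0$ outside $U$, while $EF_A=1-\sin(T\theta_A)/(T\theta_A)$ on $U$. Therefore
$$\|M_\eta(EF-q)\|^2\le K/(Tb)^2 .$$

Third, independence gives
$$E\|M_\eta(F-EF)\|^2\le H^2\operatorname{rank}M_\eta\le K/C .$$

Combining these bounds,
$$E\|Q-\bar q\|^2\le6\,(\eta^2+b^{-2}C^{-1/6}+C^{-1/2})\,W=O(\gamma^4W).$$
Markov's inequality yields $N_{\rm bad}=O(\gamma^2W)+Ke^{-C/50}=o(W)$, uniformly over $U$ and $\theta$.

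For $q=1_U$, the left side of part 4 of the lemma is $N_{\rm drop}$ itself. Hence $N_{\rm drop}=o(W)$. By part 1, wrongly kept subpopulations also number $o(W)$ in expectation. By part 3, the expected number of undecided subpopulations is at most $(1+o(1))W$. Each is misclassified with probability at most $\psi(b,\rho)$, because its label is independent of its own data and of whether those data were observed.

*Lower bounds.* Set $\theta_A=0$ below layer $\lfloor C/2\rfloor$ and $\theta_A=b$ above it. Within that layer, draw the coefficients independently from a prior with Bayes error at least $\psi(b,\rho)-\epsilon$. Every procedure then makes at least $\{\psi(b,\rho)-\epsilon\}W$ errors on average.

For the last assertion, put $C'=\lceil(1-\alpha/2)C\rceil$ and let $U$ depend only on the first $C'$ conditions. In this smaller lattice, include everything above the middle layer and nothing below it. Include each middle pattern independently with probability $1/2$, and take $\theta=b1_U$.

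Each pattern represents $2^{C-C'}$ subpopulations. The probability that any of them is observed is at most $2^{-\alpha C/2}$. The Bayes error is therefore at least
$$\frac{1-o(1)}2\binom{C'}{\lfloor C'/2\rfloor}2^{C-C'}=\frac{(1-o(1))W}{2\sqrt{1-\alpha/2}}.\qquad∎$$

### D. Proofs of Theorem 3 and Corollary 1

The probability that $A$ is noncentral is at most $2e^{-C/50}\le c/\sqrt C$. We restrict attention to central $A$, with random superset $B$.

*Growth of the support.* The function $\varphi(A)=\min(|S_A|,2s)$ is nondecreasing. Along any maximal chain,
$$\sum_k\{\varphi(A_{k+d})-\varphi(A_k)\}\le2sd.$$
Weighting layer $k$ by $w_k/K\le C^{-1/2}$ bounds the expectation of $\varphi(B)-\varphi(A)$ by $2sd/\sqrt C$.

If $|S_A|\le s$ and $|S_B\setminus S_A|>\epsilon s$, then $\varphi(B)-\varphi(A)\ge\epsilon s$. This event has probability at most $2d/(\epsilon\sqrt C)$.

*False selections.* If $j\notin S_B$, then $\beta_{A',j}=0$ for every $A'\subset B$. In these subpopulations, $\tilde x_j$ is standard normal and independent of $V$. The statistics $\tilde z_{A',j}$ are thus independent standard normal variables, and $G_j(B)$ averages over at least $m$ of them.

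Laurent and Massart (2000) show that $P(\chi^2_N-N\ge2\sqrt{NL}+2L)\le e^{-L}$. A union bound gives $\hat S_A\subseteq S_B$, except with probability $pe^{-L}=1/C$.

*Omitted effects.* In subpopulation $A$, let $\mu_{A,j}=E(\tilde x_jV)$ and $\nu_{A,j}=(n_A-1)\mu_{A,j}^2$. Gaussian integration by parts gives
$$\mu_{A,j}=\operatorname{var}(x_j\mid x_{-j})^{1/2}\,\beta_{A,j}\,Eh_A'(x^\top\beta_A).$$
Hence $\nu_{A,j}\ge an_A\beta_{A,j}^2/2$.

The variable $\tilde x_jV$ has second moment 1 and fourth moment 3. Thus $E\tilde z_{A,j}^2=1+\nu_{A,j}$, and the centered fourth moment of $\tilde z_{A,j}$ is bounded by an absolute constant. Its squared mean is at most $2\nu_{A,j}$, so
$$\operatorname{var}(\tilde z_{A,j}^2)\le c(1+\nu_{A,j}).$$

Fix $B$, and let $\bar\nu_j$ be the average of $\nu_{A',j}$ over the sets used in $G_j(B)$. Then $G_j(B)$ has mean $\bar\nu_j$ and variance at most $c(1+\bar\nu_j)/m$. We claim that
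$$\bar\nu_j\,P\{G_j(B)\le\gamma_d\}\le c\gamma_d.\tag{7}$$
This is immediate if $\bar\nu_j\le2\gamma_d$. Otherwise, Chebyshev's inequality bounds the left side by $c/(m\gamma_d)+c/m$. This is at most $c\gamma_d$, because $\gamma_d\ge m^{-1/2}$.

Given $B$ and the data, $A$ is uniform over the sets in the average. Summing (7) over $j\in S_B$ therefore gives
$$E\Big[1\{|S_B|\le2s\}\sum_{j\notin\hat S_A}n_A\beta_{A,j}^2\Big]\le\frac{cs\gamma_d}{a}.$$
Outside the exceptional event of the first step, $|S_A|\le s$ implies $|S_B|\le2s$. Markov's inequality and the preceding probability bounds prove Theorem 3. ∎

*Proof of Corollary 1.* Take $V=\operatorname{sign}(Y)$, so that $h_A=2\Phi-1$ and
$$\{Eh_A'(x^\top\beta_A)\}^2=\frac{2}{\pi(1+\beta_A^\top\Sigma_A\beta_A)}.$$
Condition (C.3) holds with $1/a=O(1+R)$.

For large $C$ we have $m\ge(0.4C/d)^d\ge e^d$. The growth condition therefore permits a choice $d=o(\sqrt C)$ with $\gamma_d/a\to0$. Choose $\epsilon\to0$ slowly enough that the failure probability in Theorem 3 tends to zero. Screen on $n_1=\max(2,\lceil\sqrt\epsilon\,n\rceil)$ patients, and apply the theorem with $s=n$.

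Outside the exceptional event, $|S_A|\le n$ implies
$$|\hat S_A|\le|S_A|+\epsilon n,\qquad\sum_{j\notin\hat S_A}\beta_{A,j}^2\le\sqrt\epsilon .$$
The residual variance $\omega$ of $x^\top\beta_A$ given the selected covariates is then $O(\sqrt\epsilon)$.

The fitting sample is independent of $\hat S_A$. By the inverse Wishart mean, Gaussian least squares has expected excess prediction error
$$\omega+(1+\omega)\frac{|\hat S_A|}{n-n_1-|\hat S_A|-1}.$$
For $|S_A|\le(1-\delta)n$, this is at most $|S_A|/(n-|S_A|-1)+o(1)$. ∎

### E. Proof of Theorem 4

The weighted form of Dilworth's (1950) theorem (Schrijver, 2003, Chapter 14) provides chains $\Gamma$ and numbers $\lambda_\Gamma\ge0$ such that
$$\sum_\Gamma\lambda_\Gamma=W_v,\qquad\sum_{\Gamma\ni A}\lambda_\Gamma=v_A\quad\text{for all }A.$$

Bellec and Yang (2020) consider finite families of symmetric, commuting, totally ordered linear smoothers with eigenvalues in $[0,1]$. Under standard Gaussian noise, their aggregate has risk at most that of the best smoother plus an absolute constant $c$.

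Apply this on each chain to the coordinate projections onto its upper segments, including the empty segment. An up-set meets a chain in such a segment. We obtain estimators $\hat\theta^\Gamma$ such that, for every up-set $U$,
$$\sum_{A\in\Gamma}E(\hat\theta_A^\Gamma-\theta_A)^2\le|\Gamma\cap U|+\sum_{A\in\Gamma\setminus U}\theta_A^2+c .$$
Set $\hat\theta_A=\sum_{\Gamma\ni A}\lambda_\Gamma\hat\theta_A^\Gamma/v_A$. Jensen's inequality gives the upper bound.

For the lower bound, take an antichain of weight $W_v$. Draw coefficients independently from the prior $\pi$ of Section B on the antichain, from $N(0,t)$ strictly above any of its members, and set the rest to zero. The support is almost surely an up-set. As $t\to\infty$, the Bayes risk minus the expected weight of the support has limit at least $(\kappa-\epsilon)W_v$. Letting $\epsilon\to0$ completes the proof. ∎
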